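# Multicriteria investment problem with Savage's risk criteria: the influence of market states on the set of stable portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boolean portfolio problem with $s\ge2$ Savage's risk criteria is studied, with the norm $l_p$, $1<p<\infty$, in the portfolio space and Chebyshev's norm in the other two spaces. Let the norm of the risk matrix be at most $\Lambda$ times a tolerance $\varepsilon$. For fixed $p$ and $s$, we split the portfolios with stability radius at least $\varepsilon$ into polynomially many (in $\Lambda$) groups, inside each of which one market state per risk suffices for all comparisons. The number of groups does not depend on the numbers of projects and market states. We then find how many portfolios can reach the level $\varepsilon$ according to the known lower bound on the radius, the radius itself, and the known upper bound. For two risks the three maxima are of order $\Lambda^p$, of order $2^{\Lambda^p}$ and, for non-integer $\Lambda^p$, exactly $\binom{2h}{h}$ with $h=\lfloor\Lambda^p\rfloor$.

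## 1 Preliminaries

An investor who minimizes several risks usually faces many Pareto optimal portfolios. Since the risk estimates are inexact, it is reasonable to keep only those that stay optimal under all errors below a given level. The largest such level for a portfolio is its stability radius.

For linear criteria, a formula for this radius is given in [1]. Savage's criteria take a maximum over market states, and for them lower and upper bounds were obtained in [2, 3]. Wald's criteria and another type of stability are treated with Hölder's norms in all three parameter spaces in [4, 5]. In the case study of Korotkov, Emelichev and Nikulin [3], all five portfolios are Pareto optimal, and they are compared by means of a lower bound $\varphi$ and an upper bound $\psi$ on the radius $\rho$.

That comparison suggests a question about the whole list of stable portfolios. Every portfolio may have its own worst market state. *How much can a large number of market states enrich the list, and do the two bounds describe it correctly?*

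We answer it when the portfolio space carries $l_p$, $1<p<\infty$, and the other spaces carry $l_\infty$. The list splits into few pieces, each of which behaves as in a market with one state. Neither bound captures its size. Table 1 gives the largest possible lists for $\Lambda\ge8s$, over all numbers of projects and market states. The constants depend only on $p$, and in the first row also on $s$.

Table 1: Largest number of portfolios passing each test

| Test | Two risks | $s$ risks |
|---|---|---|
| $\varphi\ge\varepsilon$ | $\Theta(\Lambda^p)$ | $\Theta(\Lambda^{p+s-2})$ |
| $\rho\ge\varepsilon$ | $\Theta(2^{\Lambda^p})$ | $\exp\Theta(\Lambda^p s)$ |
| $\psi\ge\varepsilon$ | $\binom{2h}{h}$ if $h<\Lambda^p<h+1$, $h\in\mathbf N$ | $\exp\Theta(\Lambda^p s\log s)$ |

Known bounds on the size of Pareto sets concern randomly perturbed linear objectives [6, 7] or approximate Pareto sets [8], and they grow with the size of the problem. Stability radii of randomly perturbed linear problems are studied in [9]. Here the data are arbitrary and optimality is exact.

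Three combinatorial ideas in our proofs are classical. The recursion leading to binomial coefficients is that of Erdős and Szekeres [10]. Labelling points by heights in partial orders is the argument of [11]. Examples built from widely separated scales go back to Szekeres [12] and were used for point sets without large angles in [13, 14], where the bounds depend on the dimension.

## 2 Basic notations and concepts

We use the model of [3] and write $N_d=\{1,\dots,d\}$. Let

$N_n$, $N_m$ and $N_s$, $s\ge2$, index the projects, the market states and the risks;

$X\subseteq\{0,1\}^n$, $|X|\ge2$, be the set of feasible portfolios;

$R\in\mathbf R^{m\times n\times s}$ be the risk matrix, whose cut $R_k$, $k\in N_s$, has rows $R_{ik}\in\mathbf R^n$, $i\in N_m$.

The problem $Z^s(R)$ has the criteria
$$f_k(x)=f_k(x,R_k)=\max_{i\in N_m}R_{ik}x\to\min_{x\in X},\qquad k\in N_s,$$
and its Pareto set is $P^s(R)$. Throughout,
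$$1<p<\infty,\qquad q=\frac p{p-1},\qquad \|R\|=\max_{i,k}\|R_{ik}\|_p .$$
This is Case A of [3].

The stability radius $\rho(y)$ of $y\in P^s(R)$ is the supremum of the numbers $\varepsilon>0$ such that $y\in P^s(R+R')$ whenever $\|R'\|<\varepsilon$. It is zero if there are no such numbers. Put
$$\varphi(y)=\min_{x\in X\setminus\{y\}}\frac{\max_k\,(f_k(x)-f_k(y))}{\|x\|_q+\|y\|_q},\qquad
\psi(y)=\min_{x\in X\setminus\{y\}}\frac{\max_k\,(f_k(x)-f_k(y))}{\|x-y\|_q}.$$
Theorem 1 of [3] states that
$$\varphi(y)\le\rho(y)\le\psi(y),\qquad y\in P^s(R).\tag{1}$$
If $m=1$, then $\rho(y)=\psi(y)$; see [1] or [3, Theorem 3].

For a tolerance $\varepsilon>0$, let $S_\varphi$, $S_\rho$ and $S_\psi$ consist of the Pareto optimal portfolios for which the corresponding quantity is at least $\varepsilon$. By (1),
$$S_\varphi\subseteq S_\rho\subseteq S_\psi .$$
Fix $p$, $s$ and $\Lambda\ge1$. We denote by $K_\varphi(\Lambda)$, $K_\rho(\Lambda)$ and $K_\psi(\Lambda)$ the suprema of the sizes of these sets over all $n,m,X,R,\varepsilon$ with $\|R\|\le\Lambda\varepsilon$.

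A set $Y\subseteq X$ is called *linear* if there are market states $i_1,\dots,i_s$ such that
$$\max_{k\in N_s}R_{i_kk}(x-y)\ge\varepsilon\|x-y\|_q\qquad\text{for all }x,y\in Y.$$
For $|Y|\ge2$ this has a direct meaning. If the feasible set is restricted to $Y$ and risk $k$ is evaluated in state $i_k$ only, then every portfolio is Pareto optimal with radius at least $\varepsilon$.

## 3 Sets of stable portfolios: main results

### 3.1 Case $\rho$: portfolios are selected by the stability radius

Grouping portfolios by their worst states may produce $m^s$ groups. For stable portfolios the dependence on $m$ can be removed.

**Theorem 1.** *There is a constant $C=C(p,s)$ such that, for any $n,m\in\mathbf N$, $\Lambda\ge1$ and any problem with $\|R\|\le\Lambda\varepsilon$, the set $S_\rho$ can be partitioned into at most $C\Lambda^{p+2s-2}$ linear sets. For $\Lambda\ge8s$, some such problem requires at least $\frac1s\lfloor\Lambda^p/(4^ps)\rfloor$ linear sets.*

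**Corollary 1.** *$K_\rho(\Lambda)$ is at most $C\Lambda^{p+2s-2}$ times the corresponding supremum over problems with one market state.*

For two risks, the next theorem reduces this factor to a constant.

**Theorem 2.** *There is a constant $C=C(p)$ such that, for $\Lambda\ge1$,*
$$K_\rho(\Lambda)\le C^s\,2^{(s-1)\Lambda^p}.$$
*For every positive integer $h<\Lambda^p$, a problem with one market state gives $K_\rho(\Lambda)\ge2^{\lfloor sh/2\rfloor}$.*

### 3.2 Case $\varphi$: portfolios are selected by the lower bound

The lower bound can certify only polynomially many portfolios.

**Theorem 3.** *There are positive constants $C_1,C_2$, depending only on $p$ and $s$, such that for $\Lambda\ge8s$*
$$C_1\Lambda^{p+s-2}\le K_\varphi(\Lambda)\le C_2\Lambda^{p+s-2}.$$

### 3.3 Case $\psi$: portfolios are selected by the upper bound

With one market state, $S_\psi=S_\rho$. With many states, the two lists have different growth rates.

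**Theorem 4.** *Let $\Lambda\ge1$.*

*(a) If $s=2$ and $h=\lfloor\Lambda^p\rfloor$, then $K_\psi(\Lambda)\le\binom{2h}{h}$. Equality holds whenever $\Lambda^p$ is not an integer.*

*(b) For any $s\ge2$, $K_\psi(\Lambda)\le(2s)^{64^ps\Lambda^p}$. Moreover, $K_\psi(\Lambda)\ge(s!)^h$ for every positive integer $h<2^{1-p}\Lambda^p$.*

Theorems 2–4 show that each bound in (1) can misjudge almost a whole list.

**Corollary 2.** *Let $s=2$, let $p$ be fixed and $h=\lfloor\Lambda^p\rfloor\to\infty$. Among the problems with $\|R\|\le\Lambda\varepsilon$, there are some with $|S_\varphi|/|S_\rho|=O(h\,2^{-h})$ and some with $|S_\rho|/|S_\psi|=O(\sqrt h\,2^{-h})$.*

The position of Hölder's norm is essential. Take $m=1$, $s=2$, $R_1=-R_2=(1,\dots,1)$, and let $X$ consist of $n+1$ nested portfolios. Suppose the portfolio space carries $l_\infty$, as in Cases B and C of [3]. Then all the radii equal 1 by [3, Theorems 5 and 7], while the norm of $R$ is at most 2. So no bound on $|S_\rho|$ independent of $n$ exists in those cases.

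## 4 Case study

A small example shows why market states affect $\rho$ and $\psi$ differently. Let $p=m=s=2$, $n=101$ and $X=\{x,y\}$, where $y$ contains the first 100 projects and $x$ contains all of them. Let $e$ be the unit row of the last project, and set
$$R_{11}=e,\qquad R_{21}=0,\qquad R_{12}=R_{22}=-e.$$

Table 2: Two portfolios with the same bounds

| Portfolio | $(f_1,f_2)$ | $\varphi$ | $\rho$ | $\psi$ |
|---|---|---|---|---|
| $x$ | $(1,-1)$ | $\approx0.05$ | $1$ | $1$ |
| $y$ | $(0,0)$ | $\approx0.05$ | $\le0.1$ | $1$ |

The advantage of $x$ in the second risk is present in both states, so it survives every perturbation of norm below 1. The advantage of $y$ in the first risk is absent in state 2. Adding $0.01$ to the first 100 entries of $R_{21}$ is a perturbation of norm $0.1$, after which $x$ dominates $y$.

In general, a stable advantage must be visible in every nearly worst state (Lemma 4 below). The bound $\psi$ does not impose this condition.

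## 5 Conclusion

With $l_p$, $1<p<\infty$, in the portfolio space and $l_\infty$ elsewhere, market states multiply the largest number of stable portfolios by at most a polynomial in $\Lambda$ for fixed $p$ and $s$. For two risks the factor is a constant, whereas the largest list admitted by $\psi$ is nearly squared.

These are worst-case results, and the constants have not been optimized. The extremal examples have exponentially many projects in terms of $\Lambda^p$, and most use risks of both signs, as the model permits. Two exponents remain undetermined. The best exponent in Theorem 1 lies between $p$ and $p+2s-2$. For $s\ge3$, the growth rate of $\log_2K_\rho$ with respect to $\Lambda^p$ lies between $s/2$ and $s-1$.

## 6 Appendix

After scaling, we assume $\varepsilon=1$ and $\|R\|\le\Lambda$. Put $\kappa=\Lambda^p$ and $c=64^{-p}$.

A row $r$ of $R_k$ is *active* at $x$ if $rx=f_k(x)$. For such a row and any $y$,
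$$f_k(x)-f_k(y)\le r(x-y)\le\Lambda\|x-y\|_q.\tag{2}$$
By the definition of $\psi$,
$$\max_k\,(f_k(x)-f_k(y))\ge\|x-y\|_q,\qquad x,y\in S_\psi.\tag{3}$$

**Lemma 1.** *Let $z_0,\dots,z_J\in\{0,1\}^n$ and $u_a=z_a-z_{a-1}$. Let $w_1,\dots,w_J\ge0$ be unimodal, that is, first nondecreasing and then nonincreasing. Then for any row $r$,*
$$\|r\|_p^p\ge\sum_a\Big(p\,w_a\,ru_a-(p-1)(w_a\|u_a\|_q)^q\Big).\tag{4}$$

*Proof.* Put
$$v=\sum_aw_au_a=\int_0^\infty\sum_{a:\,w_a>t}u_a\,dt.$$
The indices with $w_a>t$ form an interval, so the inner sum telescopes and has entries in $\{-1,0,1\}$. Its $j$-th entry vanishes for $t\ge\max_aw_a|u_{aj}|$. Hence $|v_j|\le\max_aw_a|u_{aj}|$, and therefore $\|v\|_q^q\le\sum_a(w_a\|u_a\|_q)^q$. Young's inequality $p\,rv\le\|r\|_p^p+(p-1)\|v\|_q^q$ gives (4). $\square$

Consider positions $1,\dots,L$, where step $a$ joins $a$ to $a+1$ and has length $\ell_a>0$. For a position $b$, define
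$$w_a=\begin{cases}1/\max\{\ell_a,\dots,\ell_{b-1}\},&a<b,\\ 1/\max\{\ell_b,\dots,\ell_a\},&a\ge b.\end{cases}\tag{5}$$
These weights are unimodal, and $w_a\ell_a\le1$. Call step $a$ a *record* for $b$ if $w_a\ell_a=1$. It is a left record if $a<b$ and a right record otherwise.

**Lemma 2.** *If every position has at most $h$ records, then $L\le2^h$. If every position has at most $\alpha$ left and at most $\beta$ right records, then $L\le\binom{\alpha+\beta}{\alpha}$.*

*Proof.* The case $L=1$ is trivial. Otherwise cut the sequence at a longest step. This step is a right record for every position of the left part and a left record for every position of the right part. Records within a part remain records in the whole sequence. Induction gives $L\le2\cdot2^{h-1}$ and $L\le\binom{\alpha+\beta-1}{\alpha}+\binom{\alpha+\beta-1}{\alpha-1}$, respectively. $\square$

**Lemma 3.** *Let $r$ be a row, and let Boolean vectors $x_1,\dots,x_L$, $L\ge1$, satisfy*
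$$r(x_{a+1}-x_a)\ge\ell_a:=\|x_{a+1}-x_a\|_q>0,\qquad a<L.\tag{6}$$
*Let Boolean vectors $y_t$, positive numbers $D_t$ and positive integers $v_t$, where $1\le t\le T$ and $T\ge0$, satisfy*
$$\|x_1-y_t\|_q\le D_t,\qquad r(x_1-y_t)\ge v_tD_t/16.$$
*Suppose that $D_{t+1}\ge2D_t$ and that no $\ell_a$ exceeds any $D_t$. Then*
$$\log_2L+c\sum_tv_t\le\|r\|_p^p.$$

*Proof.* By Lemma 2, some position $b$ has at least $\log_2L$ records. Put $y_0=x_1$ and apply Lemma 1 to the sequence $y_T,\dots,y_1,x_1,\dots,x_L$. Give the steps $x_{a+1}-x_a$ the weights (5). Give the step $y_{t-1}-y_t$ the weight
$$\omega_t=\frac{\theta}{2D_t},\qquad\theta=64^{1-p}.$$
Since $\omega_T\le\dots\le\omega_1\le w_a$ for all $a$, the combined weights are unimodal.

By (6) and $w_a\ell_a\le1$, the step $x_{a+1}-x_a$ contributes at least $w_a\ell_a$ to (4). These steps together contribute at least $\log_2L$.

For the remaining steps, $(\omega_t\|y_{t-1}-y_t\|_q)^q\le\theta^q=c$. Set $\omega_{T+1}=0$, so that $\omega_t-\omega_{t+1}\ge\omega_t/2$. Summation by parts gives
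$$\sum_t\omega_t\,r(y_{t-1}-y_t)=\sum_t(\omega_t-\omega_{t+1})\,r(x_1-y_t)\ge\frac\theta{64}\sum_tv_t=c\sum_tv_t.$$
So these steps contribute at least $pc\sum_tv_t-(p-1)cT\ge c\sum_tv_t$. $\square$

Write $y\prec_kx$ if $f_k(y,R_k+R'_k)<f_k(x,R_k+R'_k)$ for every $R'_k$ all of whose rows have $l_p$ norm below 1. This is a strict partial order.

**Lemma 4.** *Let $x,y\in X$ be distinct.*

*(a) If $y\in S_\rho$, then $y\prec_kx$ for some $k$.*

*(b) If $y\prec_kx$, then $f_k(x)-f_k(y)\ge\|x-y\|_q$.*

*(c) If $y\prec_kx$ and a row $r$ of $R_k$ satisfies $f_k(x)-ry<\|x\|_q$, then $r(x-y)\ge\|x-y\|_q$.*

*Proof.* Put $d=(y-x)^{\top}/\|y-x\|_p$. Since $x$ and $y$ are Boolean,
$$\|d\|_p=1,\qquad d(y-x)=\|x-y\|_q,\qquad dy\ge0.$$
Adding $\theta d$ to all rows of a cut decreases the difference between the risks of $x$ and $y$ by exactly $\theta\|x-y\|_q$. Letting $\theta\uparrow1$ proves (b).

Suppose (a) fails. Then each cut has a perturbation with row norms below 1 after which the risk of $x$ is at most that of $y$. Add $\theta d$ to all rows, with $\theta>0$ so small that the row norms of the perturbations stay below 1. Now $x$ dominates $y$, which contradicts $\rho(y)\ge1$.

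For (c), note that $f_k(x)>f_k(y)\ge ry$, so $x\ne0$. Take $\theta<1$ with $f_k(x)-ry\le\theta\|x\|_q$. Add $\theta d$ to the row $r$, and add $-\theta x^{\top}/\|x\|_p$ to every other row. The perturbed risk of $y$ is at least $(r+\theta d)y\ge ry$. Every other row gives $x$ a value at most $f_k(x)-\theta\|x\|_q\le ry$. Thus $y\prec_kx$ forces $(r+\theta d)x>(r+\theta d)y$, that is, $r(x-y)>\theta\|x-y\|_q$. Let $\theta\uparrow1$. $\square$

Let $S\subseteq S_\psi$ be nonempty. For $\sigma\in\{1,2,4,\dots\}$, the *class* $\sigma$ is $\{x\in S:\sigma\le\|x\|_q<2\sigma\}$. We consider only nonempty classes; they cover $S\setminus\{0\}$. Let $\mu_{k\sigma}$ be the minimum of $f_k$ on class $\sigma$. For $x$ in this class, put
$$e_k(x)=\lfloor(f_k(x)-\mu_{k\sigma})/\sigma\rfloor .$$
The class has $l_q$ diameter below $4\sigma$, so by (2)
$$0\le f_k(x)-\mu_{k\sigma}<4\Lambda\sigma.\tag{7}$$

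**Lemma 5.** *There are nonnegative integers $v_{k\sigma}$ with $\sum_{k,\sigma}v_{k\sigma}\le s\kappa/c$ such that, in all classes $\sigma$ but at most two, every portfolio $x$ has $e_k(x)<v_{k\sigma}$ for some $k$. In particular, there are at most $s\kappa/c+2$ classes.*

*Proof.* Choose $z\in S$ of smallest norm and put
$$v_{k\sigma}=\max\{0,\lfloor4(f_k(z)-\mu_{k\sigma})/\sigma\rfloor\}.$$
Fix $k$ and a row $r$ of $R_k$ active at $z$. If $v_{k\sigma}>0$ and $y$ minimizes $f_k$ on class $\sigma$, then $\|z-y\|_q\le4\sigma$, and (2) gives $r(z-y)\ge v_{k\sigma}\sigma/4$. Apply Lemma 3 with $L=1$, $x_1=z$ and the numbers $4\sigma$ as the $D_t$. It yields $\sum_\sigma v_{k\sigma}\le\kappa/c$.

Every class has $2\sigma>\|z\|_q$, so at most two classes have $\sigma<2\|z\|_q$. If $x$ lies in any other class, then $\|z-x\|_q\ge\sigma/2$. By (3), $f_k(z)-f_k(x)\ge\sigma/2$ for some $k$. Hence $v_{k\sigma}\ge4e_k(x)+2$. $\square$

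**Proof of Theorem 1.**

Take $S=S_\rho$. The zero portfolio, if present, forms a linear set by itself. Put $\delta=\sigma/(\Lambda+1)$ and partition class $\sigma$ according to the label
$$\big(\lfloor(f_k(x)-\mu_{k\sigma})/\delta\rfloor\big)_{k\in N_s}.$$

Let $Y$ be one part. Every $f_k$ varies by less than $\delta$ on $Y$, so by (3) the diameter of $Y$ is below $\delta$. Fix $z\in Y$ and, for each $k$, a row $r_k$ of $R_k$ active at $z$. For distinct $x,y\in Y$, Lemma 4(a) gives $k$ with $y\prec_kx$. Moreover,
$$f_k(x)-r_ky=f_k(x)-f_k(z)+r_k(z-y)<\delta+\Lambda\delta=\sigma\le\|x\|_q.$$
By Lemma 4(c), $r_k(x-y)\ge\|x-y\|_q$. Thus $Y$ is linear.

By (7), each coordinate of a label takes at most $9\Lambda^2$ values. Two labels of one class cannot differ by a positive multiple of $(1,\dots,1)$, since one Pareto optimal portfolio would then dominate another. So subtracting its least coordinate from all coordinates of a label is injective, and the result has a zero coordinate. Each class therefore has at most $s(9\Lambda^2)^{s-1}$ parts. Lemma 5 now gives the upper bound.

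For the lower bound, let $\Lambda\ge8s$ and put
$$g=\lfloor\Lambda/(4s)\rfloor,\qquad m=\lfloor\kappa/(4^ps)\rfloor\ge2.$$
Choose an integer $M\ge2^q$. For $t\in N_m$ and $k\in N_{s-1}$, take disjoint blocks of projects $B_{tk}$, each made of $g$ groups of $M^t$ projects. For nonnegative integers $a_1,\dots,a_{s-1}$ with sum $g$, let the portfolio $x^{t,a}$ of *level* $t$ contain the first $a_k$ groups of each $B_{tk}$. Let $X$ consist of all these portfolios. Then
$$\|x^{t,a}\|_q=\nu_t:=(gM^t)^{1/q},\qquad\nu_{t+1}\ge2\nu_t.$$

For $k<s$, let $R_{tk}$ equal $4s\nu_t/M^t$ on $B_{tk}$ and zero elsewhere. Its norm is $4sg\le\Lambda$. Let every row of $R_s$ equal $-4\nu_t/(gM^t)$ on $B_{tk}$, for all $t$ and $k$. The $p$-th power of its norm is $4^p(s-1)m\le\kappa$. We obtain
$$f_k(x^{t,a})=4sa_k\nu_t\quad(k<s),\qquad f_s(x^{t,a})=-4\nu_t.$$

Each of two distinct portfolios of level $t$ exceeds the other in some risk by at least $4s\nu_t\ge2\nu_t$. Now take portfolios of levels $t<t'$. The first exceeds the second in risk $s$ by $4(\nu_{t'}-\nu_t)\ge\nu_t+\nu_{t'}$. Averaging over $k<s$ shows that the second exceeds the first in some risk by at least the same amount. Consequently,
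$$S_\varphi=S_\rho=X,\qquad|X|=m\binom{g+s-2}{s-2}.\tag{8}$$

Suppose a linear set with states $i_1,\dots,i_s$ contains $x$ of level $t'$ and $y$ of a lower level. Since $R_{i_ss}(x-y)<0$, some $k<s$ has $R_{i_kk}x>R_{i_kk}y\ge0$, which forces $i_k=t'$. Hence a linear set meets at most $s$ levels, and at least $m/s$ sets are needed. $\square$

**Proof of Theorem 2.**

Take $S=S_\rho$ and partition each class into *cells* according to the vector $(e_1(x),\dots,e_s(x))$. Fix a cell $Y$ of class $\sigma$ with vector $(e_1,\dots,e_s)$, and fix $z\in Y$. Let $\tau$ be the number of classes $\sigma'>\sigma$.

From each class $\sigma'\ge4\sigma$ choose a representative $y$. By (3), some $k$ satisfies
$$f_k(z)-f_k(y)\ge\|z-y\|_q\ge\sigma'-2\sigma.\tag{9}$$
Assign the class to one such $k$. If $T_k$ classes are assigned to $k$, then $\sum_kT_k\ge\tau-1$.

Let $x_1\prec_k\dots\prec_kx_{L_k}$ be a longest chain in $Y$, and let $r$ be a row of $R_k$ active at $x_1$. We prove (6) by induction on $a$. If it holds for the earlier steps, then $rx_a\ge rx_1=f_k(x_1)$. Hence
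$$f_k(x_{a+1})-rx_a\le f_k(x_{a+1})-f_k(x_1)<\sigma\le\|x_{a+1}\|_q,$$
and Lemma 4(c) gives (6) for step $a$. By Lemma 4(b), all steps are shorter than $\sigma$.

We apply Lemma 3 to this chain twice. First, let $y_1$ minimize $f_k$ on class $\sigma$, and take $D_1=4\sigma$, $v_1=e_k$; if $e_k=0$, take $T=0$. By (2), $r(x_1-y_1)\ge e_k\sigma$, so
$$\log_2L_k\le\kappa-ce_k.$$
Second, use the representatives $y$ of the classes $\sigma'$ assigned to $k$. We have $\|x_1-y\|_q\le4\sigma'$, and (2) and (9) give $r(x_1-y)\ge\sigma'-3\sigma\ge\sigma'/4$. With the numbers $4\sigma'$ as the $D_t$ and all $v_t=1$,
$$\log_2L_k\le\kappa-cT_k.$$
Thus $\log_2L_k\le\kappa-\frac c2(e_k+T_k)$.

For $x\in Y$, let $\eta_k(x)$ be the largest size of a $\prec_k$-chain in $Y$ ending at $x$. For any fixed $l$, the numbers $\eta_k(x)$, $k\ne l$, determine $x$. Indeed, two distinct portfolios sharing them would satisfy both $x\prec_ly$ and $y\prec_lx$ by Lemma 4(a). Choose $l$ minimizing $e_l+T_l$. Since $s\ge2$,
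$$|Y|\le\prod_{k\ne l}L_k\le2^{(s-1)\kappa}\,2^{-\frac c4(e_1+\dots+e_s+\tau-1)}.$$
A cell is determined by the nonnegative integers $\tau,e_1,\dots,e_s$. Summing over them gives
$$|S_\rho|\le1+2^{c/4}(1-2^{-c/4})^{-s-1}\,2^{(s-1)\kappa},$$
which is the upper bound.

The lower bound uses the following notation, which is needed again for Theorem 4. For a large integer $M$, put $\lambda=M^{1/q}>2$ and $\gamma=\lambda/(\lambda-2)$. Then $\gamma\to1$ as $M\to\infty$. Since $\sum_{u=1}^{t-1}\lambda^u\le\lambda^t/(\lambda-1)$,
$$\gamma\Big(\lambda^t-\sum_{u=1}^{t-1}\lambda^u\Big)\ge\sum_{u=1}^t\lambda^u.\tag{10}$$
Take disjoint blocks $B_t$ of $M^t$ projects. Let $b_t$ be the row equal to $M^{-t/p}$ on $B_t$ and zero elsewhere. Then $\|b_t\|_p=1$. The indicator vector of $B_t$ has $l_q$ norm $\lambda^t$, and $b_t$ takes the value $\lambda^t$ on it.

Write the list $1,\dots,s$ a total of $h$ times and cut it into $T=\lfloor sh/2\rfloor$ consecutive pairs $(k_t,l_t)$. Then $k_t\ne l_t$, and each risk occurs at most $h$ times. Let $m=1$, let $X$ consist of all unions of the blocks $B_1,\dots,B_T$, and put
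$$R_k=\gamma\sum_{t:\,k_t=k}b_t-\gamma\sum_{t:\,l_t=k}b_t.$$
For large $M$, $\|R\|^p\le\gamma^ph\le\kappa$. Let $B_t$ be the largest block on which distinct $x,y\in X$ differ. By (10), $R_k(x-y)\ge\|x-y\|_q$ for $k=k_t$ or $k=l_t$. Since $\rho=\psi$ for $m=1$, all $2^T$ portfolios belong to $S_\rho$. $\square$

**Proof of Theorem 3.**

The lower bound follows from (8).

For the upper bound, take $S=S_\varphi$. For distinct $x,y$ in class $\sigma$, some $k$ satisfies $f_k(x)-f_k(y)\ge2\sigma$, so $e_k(x)>e_k(y)$. The same holds with $x$ and $y$ exchanged, so their vectors $(e_1,\dots,e_s)$ differ in at least two coordinates. Thus any $s-1$ coordinates determine a portfolio within its class.

By (7), each coordinate takes at most $4\Lambda+1$ values. So a class contains at most $(4\Lambda+1)^{s-1}$ portfolios, and at most $v_{k\sigma}(4\Lambda+1)^{s-2}$ of them have $e_k(x)<v_{k\sigma}$. Lemma 5 gives
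$$|S_\varphi|\le1+2(4\Lambda+1)^{s-1}+\frac{s\kappa}{c}(4\Lambda+1)^{s-2}\le C_2\Lambda^{p+s-2}.\qquad\square$$

**Proof of Theorem 4.**

*(a)* By (3), the set $S_\psi$ can be ordered as $x_1,\dots,x_L$ so that, with $\ell_a=\|x_{a+1}-x_a\|_q$,
$$f_1(x_{a+1})-f_1(x_a)\ge\ell_a,\qquad f_2(x_a)-f_2(x_{a+1})\ge\ell_a.$$
Fix a position $b$ and a row $r$ of $R_1$ active at $x_b$. By (2), $r(x_b-x_a)\ge\ell_a+\dots+\ell_{b-1}$ for $a<b$. The weights (5) are nondecreasing for $a<b$. With $w_0=0$,
$$\sum_{a<b}w_a\,r(x_{a+1}-x_a)=\sum_{a<b}(w_a-w_{a-1})\,r(x_b-x_a)\ge\sum_{a<b}w_a\ell_a.$$
Since $w_a\ell_a\le1$, Lemma 1 applied to $x_1,\dots,x_b$ gives $\sum_{a<b}w_a\ell_a\le\kappa$. So $b$ has at most $h$ left records. The same argument for $f_2$ and the reversed sequence shows that $b$ has at most $h$ right records. By Lemma 2, $L\le\binom{2h}h$.

Now let $h<\kappa$. Use the blocks $B_1,\dots,B_{2h}$ introduced after (10), together with a further block $B_0$ of $M_0$ projects. Let the row $b_0$ equal $1/M_0$ on $B_0$ and zero elsewhere. For each $h$-element set $A\subset N_{2h}$, let the portfolio $x^A$ consist of $B_0$ and the blocks $B_t$, $t\in A$. These portfolios form $X$. Index the market states by the $h$-element sets $I\subset N_{2h}$, and put
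$$R_{I1}=\gamma\sum_{t\in I}b_t,\qquad R_{I2}=\gamma\sum_{t\in I}(\lambda^tb_0-b_t).$$
Since $\|b_0\|_p^p=M_0^{1-p}$, choosing first $M$ and then $M_0$ large gives $\|R\|^p\le\kappa$.

The worst state for $x^A$ is $I=A$ in the first risk and $I=N_{2h}\setminus A$ in the second. Hence
$$f_1(x^A)=\gamma\sum_{t\in A}\lambda^t,\qquad f_2(x^A)=\gamma\sum_{t\in N_{2h}\setminus A}\lambda^t.$$
Applying (10) at the largest block on which two portfolios differ, we see that the inequality in (3) holds on all of $X$. So $S_\psi=X$, and $|X|=\binom{2h}h$.

*(b)* We partition $S_\psi$ recursively until all parts are singletons. A part $Y$ of $l_q$ diameter $D>0$ is split according to the label
$$v(x)=\Big(\big\lfloor 2\,(f_k(x)-\min_Yf_k)/D\big\rfloor\Big)_{k\in N_s}.$$
By (3), the new parts have diameter below $D/2$. Each $x\in Y$ is at distance at least $D/2$ from some point of $Y$, so (3) also gives $v(x)\ne0$.

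Fix $x$, $k$ and a row $r$ of $R_k$ active at $x$. Consider a stage at which $v_k(x)>0$, and let $y$ minimize $f_k$ on the current part. Then $\|x-y\|_q\le D$, and (2) gives $r(x-y)\ge v_k(x)D/2$. Apply Lemma 3 with $L=1$ and $x_1=x$ to these stages in reverse order. It shows that the $k$-th coordinates of all labels of $x$ sum to at most $\kappa/c$.

Encode a label by writing each letter $k$ exactly $v_k$ times and marking the last letter written. Concatenate the encodings of the successive labels of $x$. This gives a word of length at most $s\kappa/c$ over $2s$ symbols. The word determines $x$, and no such word is a prefix of another. Hence $|S_\psi|\le(2s)^{s\kappa/c}$.

For the lower bound, take disjoint blocks $B_{tk}$ of $M^t$ projects, for $t\in N_{sh}$ and $k\in N_s$. Let $b_{tk}$ equal $M^{-t/p}$ on $B_{tk}$ and zero elsewhere. For each word $\alpha$ of length $sh$ containing every letter of $N_s$ exactly $h$ times, let $x^\alpha$ be the union of the blocks $B_{t\alpha_t}$. These portfolios form $X$, and there are at least $(s!)^h$ of them. For $h$-element sets $I\subset N_{sh}$, put
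$$R_{Ik}=2^{1/q}\gamma\sum_{t\in I}b_{tk}.$$
Then $\|R\|^p=2^{p-1}\gamma^ph\le\kappa$ for large $M$, and $f_k(x^\alpha)=2^{1/q}\gamma\sum_{t:\,\alpha_t=k}\lambda^t$.

Let $t$ be the last position at which distinct words $\alpha$ and $\beta$ differ, and let $k=\alpha_t$. By (10),
$$f_k(x^\alpha)-f_k(x^\beta)\ge2^{1/q}\sum_{u=1}^t\lambda^u\ge\|x^\alpha-x^\beta\|_q.$$
Thus $S_\psi=X$. $\square$
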